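\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}[1]{\mathbb P\left[#1\right]}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Pb}{\mathbb P^{\mathrm b}}
\newcommand{\I}{\mathbb I}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\dG}{d_{\mathbb G}}
\newcommand{\prel}{p^{\mathrm{rel}}}
\newcommand{\klow}{\kappa^{\mathrm{low}}}
\newcommand{\khigh}{\kappa^{\mathrm{high}}}
\newcommand{\taub}{\tau^{\mathrm b}}
\newcommand{\Trel}{T^{\mathrm{rel}}}
\newcommand{\Tout}{T^{\mathrm{out}}}

\title{A One-Inequality Proof of Goal Reaching\\
for Agency-Transferring Policy Enhancement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
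A reinforcement learning agent can be trained while sharing control with a
baseline policy that already solves the task.
Bolychev, Malaniya, Ibrahim, and Osinenko proposed an arbitration rule for this
purpose.
Their main theorem says that if the baseline converges to the goal set with
probability at least $1-\varepsilon$ from every state, then so does the
arbitrated policy.
This paper derives that theorem, under its original hypotheses, from one
inequality.
The proof needs no count of critic improvements, no Borel--Cantelli lemma, and
no coupled trajectory.
The same inequality shows that the probability is in fact one.
The uniform companion of the theorem is shown to be false as stated.
A corrected version, which bounds the overshoot and the total time spent away
from the goal, is obtained from a single first-moment estimate.
\end{abstract}

\noindent\textbf{Keywords:} Reinforcement learning $\cdot$ Policy arbitration
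$\cdot$ Goal reaching $\cdot$ Zero--one law

\section{Introduction}

Early in training, a reinforcement learning policy seldom completes its task.
When a working controller is at hand, it can act whenever the learning policy
has not earned trust.
The method of~\cite{source} executes a learning action if its critic value beats
a running benchmark by a fixed margin, or if a coin with geometrically decaying
success probability allows it.
At all other steps the working controller, called the \emph{baseline policy},
acts.

The main theoretical result about this method is \cite[Theorem~1]{source}: the
executed policy keeps the goal-reaching property of the baseline.
The present paper gives a shorter proof of that theorem and strengthens its
conclusion to probability one (Theorem~\ref{thm:main}).

The longest proof in~\cite{source} belongs to a uniform version,
\cite[Theorem~2]{source}, which is presented there as a supplement.
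That version is not proved here in its original form, because it is false.
Section~\ref{sec:examples} gives counterexamples, and Theorem~\ref{thm:uniform}
gives a replacement.
The result on deployment without the baseline, \cite[Theorem~3]{source}, is
independent of both and is not considered.

\subsection{High-level overview of the proposed proof}

Fix a deterministic time $n$.
If the trajectory fails to converge to the goal, then one of three things
happens from time $n$ on: the baseline acts alone and fails, the benchmark
$Q^\dagger$ rises by the margin $\nu$, or a coin succeeds.
Hence
\[
  \PP{\text{failure}}
  \le \varepsilon+\PP{Q^\dagger_\infty-Q^\dagger_n\ge\nu}
  +\frac{\prel\lambda^n}{1-\lambda},
\]
where $\prel\lambda^t$ is the success probability of the coin at step $t$.
The benchmark is monotone and bounded, so it converges, and the last two terms
vanish as $n\to\infty$.
This proves the original theorem.

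The estimate can also be restricted to any event observed by time $n$.
Such events generate the failure event itself, which leads to
$\PP{\text{failure}}\le\varepsilon\,\PP{\text{failure}}$.
Failure therefore has probability zero.

\subsection{Related work}

The proof in~\cite{source} follows that of the policy wrapper
in~\cite{wrapper25}.
It counts the critic improvements, applies the Borel--Cantelli lemma to the
coins, and invokes the baseline property after the last learning action.
The time of that action is not a stopping time, so the final step requires an
argument that these two papers omit.

\subsubsection{Comparison to the Critic Monotone Envelope}

The closest earlier work is the December 2026 version of~\cite{envelope}.
Its Theorem~1 concerns a nearly identical rule and has the simplest complete
proof known to the present author.
That proof keeps the count and the Borel--Cantelli lemma.
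It then couples the process to a baseline trajectory started at a deterministic
time, and lets that time grow.

The idea of comparing at a deterministic time is thus not new.
It is also standard for adaptive Markov chain Monte Carlo~\cite{rr}.
The proof below retains this idea.
It skips the preliminary stage showing that learning actions are finitely many,
and it replaces the coupling with a one-step inequality.
Since the proof in~\cite{envelope} is already short, the saving in length is
modest.
The improvement from $1-\varepsilon$ to $1$ rests on the classical mechanism
behind L\'evy's zero--one law; see~\cite{gs} for its Markov chain form.

The uniform bounds in~\cite{envelope,wrapper26} assume that the baseline
converges at a given rate in mean or almost surely, and those algorithms provide
a region where the baseline is forced to act.
Theorem~\ref{thm:uniform} keeps the algorithm and the baseline assumption
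of~\cite{source}.
Its constants $\tau$ and $\Trel$ come from~\cite{source,wrapper25}.
Restarting the baseline estimate after each learning action, bounding the
expected number of those actions, and confining them through the upper critic
envelope all appear in~\cite{envelope}.
The step added here is to restart also when the estimate is violated, so that the
expected number of restarts bounds itself.

\subsubsection{Comparative Summary}

Table~\ref{tab:comparison} lists the ingredients of the proofs of goal reaching.

\begin{table}[ht]
  \centering\small
  \caption{Proofs that goal reaching is inherited from the baseline.}
  \label{tab:comparison}
  \begin{tabular}{@{}llllc@{}}
    \toprule
    Proof & Critic & Coins & Passage to the baseline & Probability\\
    \midrule
    \cite{source,wrapper25} & count of jumps & Borel--Cantelli
      & asserted at a random time & $\ge1-\varepsilon$\\
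    \cite{envelope} & count of jumps & Borel--Cantelli
      & coupled trajectory & $\ge1-\varepsilon$\\
    This paper & monotone limit & union bound
      & iterated one-step inequality & $1$\\
    \bottomrule
  \end{tabular}
\end{table}

\section{Problem Statement and Notation}

\subsection{Markov Decision Process}

As in~\cite{source}, states lie in a Banach space $\mathbb S$, actions lie in a
compact space $\mathbb A$, and $S_{t+1}\sim p(\bullet\mid S_t,A_t)$.
All kernels and update rules are measurable.
An upper semicontinuous function $\bar p$ satisfies
$\|S_{t+1}\|\le\bar p(S_t,A_t)$ almost surely; only Theorem~\ref{thm:uniform}
uses this bound.

\subsection{Policy Definitions}

The baseline $\pi^{\mathrm b}(\bullet\mid s)$ is stationary.
Acting alone, it generates a Markov chain with transition operator
\[
  Kf(s)=\iint f(s')\,p(ds'\mid s,a)\,\pi^{\mathrm b}(da\mid s).
\]
The law of this chain started at $s$ is written $\Pb_s$.
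The learning policy $\pi^{\theta_t}$ and the real-valued critic $Q^{w_t}$ have
weights that may depend on the past in any way.

\subsection{Goal Set and Goal-Reaching Property}

Let $\G\subseteq\mathbb S$ be nonempty and closed, let $\dG(s)$ be the distance
from $s$ to $\G$, and let $\varepsilon\in[0,1)$.

\begin{dfn}[\cite{source}]\label{dfn:goal}
A policy has the \emph{$\varepsilon$-improbable goal-reaching property} if its
trajectory satisfies $\PP{\dG(S_t)\to0}\ge1-\varepsilon$ from every initial
state.
\end{dfn}

\section{Approach}

\subsection{Arbitration Module}

An episode starts at time $0$ with $S_0=s_0$ and $Q^\dagger_0=-\infty$.
At step $t$, three objects are drawn independently given the past: a learning
action $A^\theta_t\sim\pi^{\theta_t}(\bullet\mid S_t)$, a baseline action
$A^{\mathrm b}_t\sim\pi^{\mathrm b}(\bullet\mid S_t)$, and
$U_t\sim\mathrm{Uniform}[0,1]$.
With $Q_t:=Q^{w_t}(S_t,A^\theta_t)$ and $\I$ denoting an indicator, set
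\[
  \alpha_t=\I\bigl\{Q_t\ge Q^\dagger_t+\nu\ \text{ or }\
  U_t\le\prel\lambda^t\bigr\},
  \qquad
  Q^\dagger_{t+1}=
  \begin{cases}
    Q_t,& Q_t\ge Q^\dagger_t+\nu,\\
    Q^\dagger_t,&\text{otherwise.}
  \end{cases}
\]
Here $\nu>0$ and $\prel,\lambda\in[0,1]$ are constants.
If $\alpha_t=1$, then $A^\theta_t$ is executed and $t$ is called a
\emph{learning step}.
Otherwise $A^{\mathrm b}_t$ is executed.
In particular, $\alpha_0=1$ and $Q^\dagger_1=Q_0$.

In the \emph{gated} variant, which~\cite{source} uses for the uniform result, the
condition $U_t\le\prel\lambda^t$ counts only when $Q_t\ge Q_0$.

\subsection{Comparison with the Baseline Policy}

Let $\F_t$ be the history just before the draws of step $t$, including $S_t$ and
the current weights.
The decision $\alpha_t$ uses neither $A^{\mathrm b}_t$ nor the coming transition.
Thus, in both variants, every bounded measurable $f\ge0$ satisfies
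\begin{equation}\label{eq:step}
  \E{(1-\alpha_t)f(S_{t+1})\mid\F_t}
  =\PP{\alpha_t=0\mid\F_t}\,Kf(S_t)\le Kf(S_t).
\end{equation}
Iterating this inequality gives the following statement.

\begin{lemma}\label{lem:compare}
Let $n\ge0$, $H\in\F_n$, and $1\le k\le\infty$.
For every measurable set $\Gamma$ of paths indexed by $0\le j<k+1$,
\[
  \PP{H,\ \alpha_t=0\text{ for }n\le t<n+k,\ (S_{n+j})_j\in\Gamma}
  \le\E{\I_H\,\Pb_{S_n}[\Gamma]}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\section{Theoretical Analysis}

\subsection{Goal-Reaching Analysis}

\paragraph{Scope of the result}
The setting is that of \cite[Theorem~1]{source}: a single episode that is never
terminated.
The three hypotheses below are the hypotheses of that theorem, with the
critic-consistency condition written out.

\begin{theorem}\label{thm:main}
Suppose that:
\begin{enumerate}
  \item $Q^w(s,a)\le\bar Q<\infty$ for all $s$, $a$, and $w$;
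  \item $\lambda<1$;
  \item $\pi^{\mathrm b}$ has the $\varepsilon$-improbable goal-reaching
    property.
\end{enumerate}
Then the executed policy, gated or not, has the $\varepsilon$-improbable
goal-reaching property.
Moreover, $\dG(S_t)\to0$ almost surely from every initial state.
\end{theorem}

\paragraph{Proof idea}
After time $n$, Lemma~\ref{lem:compare} bounds the probability of failing without
a learning step.
A learning step needs either a late rise of a convergent sequence or a late
success of a coin, and both become unlikely as $n$ grows.

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The critic enters the proof only through the finiteness of $\lim_tQ^\dagger_t$.
The argument is unchanged for a state-value critic, or if the baseline is forced
to act on a prescribed set of states.
\end{remark}

\subsection{Uniform Goal-Reaching Property}\label{sec:uniform}

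A function $\beta(r,t)\ge0$ is of class $\mathcal{KL}$ if it is continuous and
strictly increasing in $r$, vanishes at $r=0$, and is nonincreasing in $t$ with
limit zero.

\begin{dfn}[\cite{source}]\label{dfn:uniform}
The baseline has the \emph{uniform $\varepsilon$-improbable goal-reaching
property} with certificate $\beta\in\mathcal{KL}$ if
\[
  \Pb_s\bigl[\dG(S_t)\le\beta(\dG(s),t)\text{ for all }t\ge0\bigr]
  \ge1-\varepsilon\qquad\text{for every }s\in\mathbb S.
\]
\end{dfn}

The statement in \cite[Theorem~2]{source} assumes this property, together with
continuous envelopes $\klow(s)\le Q^w(s,a)\le\khigh(s)$ such that $\klow$ has
bounded superlevel sets.
For the gated process with $\dG(s_0)\le d^\circ$, and for $0<d^*<d^\circ$, it
asserts the following, with explicit constants that do not depend on $s_0$:
\begin{enumerate}
  \item[(a)] with probability at least $1-\varepsilon$, the distance $\dG(S_t)$
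    never exceeds a radius $\delta$;
  \item[(b)] with probability at least $1-\varepsilon$, it is at most $d^*$ from
    an almost surely finite time $T$ on;
  \item[(c)] $\PP{T\le(\tau+t)\taub}=\prod_{k\ge t}(1-\prel\lambda^k)$ for all
    integers $t\ge0$.
\end{enumerate}
Section~\ref{sec:examples} shows that three corrections are needed.
The upper envelope must be controlled.
The formula for $T$ does not bound the settling time, although it does bound the
time spent away from the goal,
\[
  \Tout:=\#\{t\ge1:\dG(S_t)>d^*\}.
\]
Finally, the explicit radius can incur the risk $\varepsilon$ once per learning
step.

The corrected statement uses the quantities
\begin{align*}
  v^{\min}&:=\inf\{\klow(s):\dG(s)\le d^\circ\},
  & v^{\max}&:=\sup_s\khigh(s),\\
  \tau&:=1+\left\lfloor\frac{v^{\max}-v^{\min}}{\nu}\right\rfloor,
  & M&:=\tau+\frac{\prel\lambda}{1-\lambda}.
\end{align*}
One step from a set $X\subseteq\mathbb S$ ends, almost surely, within distance
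$D(X):=\dG(0)+\sup_{X\times\mathbb A}\bar p$ of $\G$.
Put $R_0:=d^\circ$ and
\[
  R_{j+1}:=\max\bigl\{R_j,\,D(\{\dG\le\beta(R_j,0)\})\bigr\},
  \qquad
  d^{\max}:=\max\bigl\{d^\circ,\,D(\{\khigh\ge v^{\min}\})\bigr\}.
\]
Let $\taub(r)$ be any positive integer with $\beta(r,\taub(r))\le d^*$.
Let $\Trel$ be the least $t\ge0$ such that $U_k>\prel\lambda^k$ for all $k\ge t$.

\begin{theorem}\label{thm:uniform}
Consider the gated process with $\lambda<1$ and $\dG(s_0)\le d^\circ$, and let
$d^*>0$.
Assume that:
\begin{enumerate}
  \item[$(\mathrm A_1)$] $\klow(s)\le Q^w(s,a)\le\khigh(s)$ for all $s,a,w$, and
    $v^{\min}$ and $v^{\max}$ are finite;
  \item[$(\mathrm A_2)$] the baseline satisfies Definition~\ref{dfn:uniform};
  \item[$(\mathrm A_3)$] $\bar p$ is bounded on $\{\dG\le r\}\times\mathbb A$ for
    every $r$.
\end{enumerate}
Then:
\begin{enumerate}
  \item[$(\mathrm C_1)$] (Uniform bounds at any confidence level) For every
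    integer $m\ge1$,
    \[
      \PP{\sup_t\dG(S_t)\le\beta(R_m,0),\ \ \Tout\le m\,\taub(R_m)}
      \ge1-\frac{M}{(1-\varepsilon)(m+1)}.
    \]
  \item[$(\mathrm C_2)$] (Settling) Almost surely, $\dG(S_t)\le d^*$ for all
    sufficiently large $t$.
  \item[$(\mathrm C_3)$] (Bounds in the original form) If $d^{\max}<\infty$, then
    $T:=(\tau+\Trel)\,\taub(d^{\max})$ satisfies
    \[
      \PP{\sup_t\dG(S_t)\le\beta(d^{\max},0),\ \ \Tout\le T}\ge1-\varepsilon M.
    \]
    This $T$ is almost surely finite and has the law in {\rm(c)}, with
    $\taub=\taub(d^{\max})$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation}
Assumption $(\mathrm A_3)$ holds automatically when $\mathbb S$ is
finite-dimensional and $\G$ is bounded.
In that case $d^{\max}$ is finite whenever $\khigh(s)\to-\infty$ as
$\|s\|\to\infty$.

Under the corrected hypotheses, a radius as in (a) exists at the original level
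$1-\varepsilon$.
For $\varepsilon>0$ it is given by $(\mathrm C_1)$ with
$m\ge M/(\varepsilon(1-\varepsilon))$.
For $\varepsilon=0$ it is given by $(\mathrm C_3)$, provided $d^{\max}<\infty$.
Assertion (b), taken alone, holds with probability one by $(\mathrm C_2)$.
The law in (c) now describes a bound on the number of steps spent outside the
$d^*$-neighborhood of the goal.

\paragraph{Proof idea}
The certificate $\beta$ is restarted from the current state after each learning
step and at each violation.
By construction, the trajectory always obeys the latest certificate.
Each restart leads to a violation with probability at most $\varepsilon$, so the
number $J$ of restarts satisfies $\E{J}\le M+\varepsilon\E{J}$.

\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\section{Counterexamples}\label{sec:examples}

Each example satisfies all hypotheses of \cite[Theorem~2]{source}.
Throughout, $\mathbb S=\mathbb R$, $\G=[-1,1]$, $\mathbb A=\{0,1\}$, $\nu=1$,
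$\lambda<1$, and $\beta(r,t)=re^{-t}$.
The baseline always plays $0$, and the learning policy always plays $1$.
In the first two examples the baseline enters $\G$ in one step and stays there, so
Definition~\ref{dfn:uniform} holds for every $\varepsilon\in[0,1)$.

\subsection{Effect of the upper envelope}

Let the next state be uniform on $a(|s|+1)+[0,1]$, with $\bar p=|s|+2$.
Take $s_0=0$ and $\klow(s)=-|s|$.

If $Q^w(s,a)=\khigh(s)=|s|$, every learning step raises the critic by at least
$1$ and so triggers another one.
Hence $S_t\ge t$ almost surely, and (a) and (b) fail for every choice of
constants.

A constant upper envelope does not suffice for (a) when $\varepsilon=0$.
Take $Q^w=\khigh=0$ and $\prel,\lambda>0$.
The gate is always open, so for every $n$ the first $n$ steps are learning steps
with positive probability, and then $S_n\ge n$.

The faulty step is in \cite[Lemma~1]{source}.
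The inequality $Q_t\ge v^{\min}$ gives $\khigh(S_t)\ge v^{\min}$, but it does not
give $\klow(S_t)\ge v^{\min}$.

\subsection{Effect of late critic improvements}

Assertions (b) and (c) cannot hold together even for a fixed critic that equals
both envelopes.
Let $Q^w(s,a)=\klow(s)=\khigh(s)=-2|s-1|$.
From $s\in(0,\frac14)$, let the next state be uniform on $[2s,3s]$.
From any other state, let it be uniform on $2a+[\frac34,1]$.
Take $\bar p=3$, $d^\circ=1$, $d^*=\frac12$, and $s_0=3^{-n}/4\in\G$ with $n\ge1$.

The trajectory leaves $(0,\frac14)$ at a finite time that is at least $n$, and it
never returns.
Until then the critic lies in $(-2,-\frac32)$, so the benchmark stays at $Q_0$.
A learning step must occur afterwards.
Otherwise the state would enter $[\frac34,1]$ with the benchmark unchanged, and
there $Q_t\ge-\frac12>Q_0+1$ forces one.
That step gives $\dG(S_{t+1})\ge\frac74$ for some $t\ge n$.
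Therefore
\[
  \PP{\dG(S_t)\le d^*\text{ for all }t\ge T}\le\PP{T>n}.
\]
If $T$ obeys (c) with any constants independent of $s_0$, the right-hand side
tends to zero as $n\to\infty$, contradicting (b).

\subsection{Effect of repeated interventions}

Fix $\varepsilon\in(0,1)$ and an integer $m\ge2$.
Let $\prel=0$, $s_0=0$, and $d^\circ=1/(4m)$.
Action $1$ leads to a uniform point of $[2,3]$.
Action $0$ leads to a uniform point of $[0,1]$, except that from $[2,3]$ it leads
with probability $\varepsilon$ to a uniform point of $[9,10]$.
Take $\bar p=10$ for $s\in[2,3]$ and $\bar p=3$ elsewhere.
Let
\[
  Q^w(s,a)=w-2m\,\dG(s),\qquad w\in[0,m-1],\qquad
  w_t=\min\{\lfloor t/3\rfloor,\,m-1\},
\]
with the envelopes given by $w=0$ and $w=m-1$.

The formulas of~\cite{source} and those of Section~\ref{sec:uniform} both give
$\tau=m$, $d^{\max}=3$, and the radius $\beta(3,0)=3$.
The learning steps are exactly $t=0,3,\dots,3(m-1)$.
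Each is followed, independently with probability $\varepsilon$, by a visit to
$[9,10]$.
Thus
\[
  \PP{\sup_t\dG(S_t)\le3}=(1-\varepsilon)^m<1-\varepsilon .
\]
Since $M=m$ here, the bound $1-\varepsilon M$ in $(\mathrm C_3)$ is sharp to first
order in $\varepsilon$.

\appendix
\section{Proofs}

Beyond elementary probability, only the monotone class
theorem~\cite[Theorem~3.4]{billingsley} is used.
It says that a class of sets that contains an algebra and is closed under monotone
limits contains the generated $\sigma$-algebra.
In particular, an inequality between two finite measures that holds on an algebra
holds on the generated $\sigma$-algebra.

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

\begin{proof}
Let $k<\infty$ and $\Gamma=C_0\times\dots\times C_k$.
Put $f_k=\I_{C_k}$ and $f_j=\I_{C_j}Kf_{j+1}$, so that $f_0(s)=\Pb_s[\Gamma]$.
Applying~\eqref{eq:step} to $f_{j+1}$ at time $n+j$, for $j=k-1,\dots,0$, bounds
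the left-hand side by $\E{\I_Hf_0(S_n)}$.
For $k=\infty$, the same bound holds for a rectangle that restricts finitely many
coordinates, after the later conditions on $\alpha_t$ are dropped.
Both sides are finite measures in $\Gamma$, and finite disjoint unions of these
rectangles form a generating algebra.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $s_0$ and let $F:=\{\dG(S_t)\not\to0\}$.
The real sequence $(Q^\dagger_t)_{t\ge1}$ is nondecreasing and at most $\bar Q$,
so it has a finite limit $Q^\dagger_\infty$.

Let $n\ge1$ and $H\in\F_n$.
A learning step at a time $t\ge n$ requires $Q^\dagger_\infty-Q^\dagger_n\ge\nu$
or $U_t\le\prel\lambda^t$.
By Lemma~\ref{lem:compare} with $k=\infty$ and the third hypothesis, the part of
$F\cap H$ with no such step has probability at most $\varepsilon\PP{H}$.
Hence
\begin{equation}\label{eq:main}
  \PP{F\cap H}\le\varepsilon\,\PP{H}
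  +\PP{Q^\dagger_\infty-Q^\dagger_n\ge\nu}
  +\frac{\prel\lambda^n}{1-\lambda}.
\end{equation}
Letting $n\to\infty$ with $H$ fixed gives $\PP{F\cap H}\le\varepsilon\PP{H}$.
Taking $H$ to be the whole sample space proves the first claim.

The last inequality holds on the algebra $\bigcup_n\F_n$, and hence on the
$\sigma$-algebra it generates.
Taking $H=F$ gives $\PP{F}\le\varepsilon\PP{F}$, so $\PP{F}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Claim $(\mathrm C_2)$ follows from Theorem~\ref{thm:main} with $\bar Q=v^{\max}$,
because Definition~\ref{dfn:uniform} implies Definition~\ref{dfn:goal}.

After step $0$ the benchmark lies in $[v^{\min},v^{\max}]$, so it rises at most
$\tau-1$ more times.
The number $N$ of learning steps is therefore at most
$\tau+\sum_{t\ge1}\I\{U_t\le\prel\lambda^t\}$.
This gives $\E{N}\le M$ and $N\le\tau+\Trel$.

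\textit{Step 1 (restarts).}
Call a time $t\ge1$ a \emph{restart} if $\alpha_{t-1}=1$; thus time $1$ is a
restart.
Call $t$ a restart also if $\alpha_{t-1}=0$ and $\dG(S_t)>\beta(\dG(S_n),t-n)$,
where $n$ is the latest restart before $t$.
In the second case, say that the restart $n$ is \emph{violated}.
The event that $n$ is a restart belongs to $\F_n$.
Let $J$ be the total number of restarts.

Since $\varepsilon<1$, Definition~\ref{dfn:uniform} at $t=0$ gives
$\dG(s)\le\beta(\dG(s),0)$ for all $s$.
Hence $\dG(S_t)\le\beta(\dG(S_n),t-n)$ whenever $n$ is the latest restart with
$n\le t$.
It follows that if all restart states lie within distance $R\ge d^\circ$ of $\G$,
then
\begin{equation}\label{eq:path}
  \sup_t\dG(S_t)\le\beta(R,0)\qquad\text{and}\qquad\Tout\le J\,\taub(R).
\end{equation}

\textit{Step 2 (first moment).}
For $k\ge1$, let $\Gamma_k$ be the set of paths $(x_0,\dots,x_k)$ for which $k$ is
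the first index $j$ with $\dG(x_j)>\beta(\dG(x_0),j)$.
By $(\mathrm A_2)$, $\sum_k\Pb_s[\Gamma_k]\le\varepsilon$ for every $s$.
If a restart $n$ is violated at time $n+k$, then
$\alpha_n=\dots=\alpha_{n+k-1}=0$ and $(S_n,\dots,S_{n+k})\in\Gamma_k$.
Summing Lemma~\ref{lem:compare} over $k$ yields
\begin{equation}\label{eq:violate}
  \PP{H,\ n\text{ is a violated restart}}\le\varepsilon\,\PP{H},
  \qquad H\in\F_n.
\end{equation}
Let $J_L\le L$ count the restarts up to time $L$.
Each of them either follows a learning step or is the successor of a violated
restart.
Summing~\eqref{eq:violate} over $n\le L$, with $H=\{n\text{ is a restart}\}$,
gives $\E{J_L}\le M+\varepsilon\E{J_L}$.
Rearranging and letting $L\to\infty$ gives $\E{J}\le M/(1-\varepsilon)$.

\textit{Step 3 (claim $(\mathrm C_1)$).}
By induction on $j$, the state just before the $j$th restart has
$\dG\le\beta(R_{j-1},0)$, and so the state at that restart has $\dG\le R_j$,
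almost surely.
On $\{J\le m\}$, \eqref{eq:path} therefore applies with $R=R_m$.
Markov's inequality bounds $\PP{J\ge m+1}$ by $M/((1-\varepsilon)(m+1))$.

\textit{Step 4 (claim $(\mathrm C_3)$).}
The first violated restart, if there is one, immediately follows a learning step.
Summing~\eqref{eq:violate} over $n$, with $H=\{\alpha_{n-1}=1\}$, shows that a
violation occurs with probability at most $\varepsilon M$.
If none occurs, every restart follows a learning step, and $J=N\le\tau+\Trel$.

At a learning step $t$ of the gated process,
$\khigh(S_t)\ge Q_t\ge Q_0\ge v^{\min}$, so $\dG(S_{t+1})\le d^{\max}$ almost
surely.
Thus \eqref{eq:path} applies with $R=d^{\max}$.
Finally, independence of the $U_k$ gives
\[
  \PP{\Trel\le t}=\prod_{k\ge t}(1-\prel\lambda^k)
  \ge1-\frac{\prel\lambda^t}{1-\lambda}.
\]
This is the stated law of $T$, and it shows that $T$ is almost surely finite.
\end{proof}

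\end{document}
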